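# Sharp Risk Tail Bounds for On-Line Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—The optimal tail bound, constants included, is determined for the risk of a single hypothesis selected from the ensemble of an arbitrary on-line algorithm. With cumulative loss $K$ over $n$ trials and confidence $1-e^{-L}$, the bound is $(K+\Gamma(K,L))/n$ for an explicit function $\Gamma(K,L)\le\sqrt{10KL}+5L/2$. At high confidence and small loss rate, no selection rule reduces $\Gamma$ by any fixed fraction, whatever the ratio $K/L$. A deterministic rule approaches the optimal constant $\sqrt{10}$ without knowing $K$, competes with all suffixes of the run, and removes the $\ln n$ factors from the bound of Cesa-Bianchi and Gentile.**

***Index Terms*—Lower bounds, martingales, model selection, on-line learning, risk bounds.**

## I. Introduction

This paper concerns the choice of one model among those that an on-line learner produces in a pass over $n$ independent and identically distributed (i.i.d.) examples. Each model is tested on the next example before being updated. The average $M_n$ of these test losses says how good the ensemble is as a whole, but not which of its members is good. If the loss is not convex, averaging the members does not resolve the difficulty.

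Cesa-Bianchi and Gentile [7, Theorem 4], refining [6], gave a deterministic rule whose choice has, with high probability, risk at most

$$M_n+O\left(\sqrt{\frac{M_n\ln n}{n}}+\frac{\ln^2 n}{n}\right),$$

together with a similar bound for every suffix of the run. They asked whether the logarithms can be reduced to $\ln(nM_n)$. They also asked for lower bounds, even when $nM_n$ is bounded.

We answer both questions and identify the optimal constants. Write $L=\ln(1/\delta)$. Given a loss budget $K>0$, we construct a randomized rule whose choice $\hat H$ has risk $R(\hat H)$ satisfying

$$\mathbb P\big(nM_n\le K,\ nR(\hat H)>K+\Gamma(K,L)\big)\le\delta. \tag{1}$$

The function $\Gamma$ is defined in (4). It is at most $\sqrt{10KL}+5L/2$, and its two extremes are

$$\Gamma(K,L)\sim\sqrt{10KL}\quad(K/L\to\infty),\qquad \Gamma(0,L)\approx2.378\,L .$$

Theorem 7 shows that no rule satisfies (1) with $(1-\varepsilon)\Gamma$ in place of $\Gamma$, once $L$ and $n/(K+L)$ exceed a constant depending only on $\varepsilon$. Theorem 6 dispenses with the budget and the randomization, and covers all suffixes. In particular, for $0<\varepsilon\le1/5$ it gives a deterministic rule for which, with probability at least $1-\delta$,

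$$R(\hat H)\le M_n+(1+\varepsilon)\sqrt{\frac{10M_n(L+C_\varepsilon)}{n}}+\frac{5(L+C_\varepsilon)}{n}, \tag{2}$$

where $C_\varepsilon$ depends only on $\varepsilon$.

The subject goes back to Littlestone [14], who obtained risk $O((K+L)/n)$ from a learner with mistake bound $K$. Hanneke and Kontorovich [10] proved a data-dependent bound of that order for conservative learners. These results lose a constant factor on $K$ itself. Other work concerns the average risk of the ensemble or an averaged predictor [1], [4], [8], [11], [15], or the expected risk of a randomly chosen member [2]. For the average risk, the standard martingale argument (see, e.g., [15]) gives the constants $\sqrt2$ and $1$ in place of $\sqrt{10}$ and $2.378$. Our results therefore show that naming one good member costs a factor $\sqrt5$ in the deviation term when $K\gg L$. We know of no earlier determination of these constants.

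The main new tool is an exponential inequality that charges two deviations to a single confidence budget: that of the on-line loss, and that of a candidate's validation loss. We turn it into a bound for one sampled hypothesis in the manner of disintegrated PAC-Bayesian bounds [3], [5]. The deterministic rule takes its seed from the order of the examples, an idea due to Elias [9]. Its weighted union bound over geometric scales is also a standard device (see, e.g., [12]).

*Notation:* The examples $Z_t=(X_t,Y_t)$, $t=1,\dots,n$, are i.i.d. with law $P$ on a standard Borel space. A hypothesis $H$ maps instances to decisions, the loss $\ell$ takes values in $[0,1]$, and $R(H)=\mathbb E\,\ell(H(X),Y)$. All maps are assumed jointly measurable. We set $0\ln0=0$. The letter $c$ denotes absolute constants whose value may change from line to line.

## II. A Joint Bound on the On-Line and Validation Losses

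An on-line algorithm generates an ensemble $H_0,\dots,H_{n-1}$, where $H_t$ is a function of $Z_1,\dots,Z_t$. Randomized algorithms are covered by conditioning on their seed. Let $\ell_t(z)$ be the loss of $H_t$ on the example $z$, and put

$$M_{t,n}=\frac1{n-t}\sum_{i=t+1}^n\ell_{i-1}(Z_i),\qquad M_n=M_{0,n},\qquad \rho_t=\frac1{n-t}\sum_{i=t+1}^n\ell_t(Z_i).$$

Thus $M_{t,n}$ is the on-line loss on a suffix, and $\rho_t$ is the validation loss of $H_t$ on the examples it has not seen.

We next define $\Gamma$. Let

$$h(p)=1-p+p\ln p,\qquad I(q)=\int_0^q\frac{dp}{h(p)} .$$

The series $h(1-u)=\sum_{k\ge2}u^k/(k(k-1))$ and the inequality $k(k-1)\le2\cdot3^{k-2}$ give, for $0\le p\le1$,

$$\frac{(1-p)^2}2\le\frac{3(1-p)^2}{2(2+p)}\le h(p)\le(1-p)^2. \tag{3}$$

Hence $I$ increases from $0$ to $\infty$ on $[0,1)$. Let $q_0\approx0.4205$ solve $I(q_0)=1$. Throughout the paper, the parameters $\theta>0$, $\lambda\in(0,1)$ and $q\in(q_0,1)$ are tied by

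$$\lambda=1-e^{-\theta}=1/I(q).$$

For $K\ge0$ and $L>0$ define

$$A(\theta)=\frac1{\lambda q},\qquad \Gamma(K,L)=\inf_{\theta>0}A(\theta)(\theta K+L)-K. \tag{4}$$

For comparison, $\exp(\lambda\sum_tR(H_t)-\theta nM_n)$ has expectation at most one. This gives a bound of the same form on the average risk, with $1/\lambda$ in place of $A(\theta)$. The price of selection is thus the factor $1/q$.

*Lemma 1:* For every $\theta>0$ we have $1/\theta+1/2\le A(\theta)\le1/\theta+5/2$. The function $\Gamma$ is concave, homogeneous of degree one, nondecreasing in each argument, and continuous at $K=0$. Moreover,

$$\sqrt{2KL}+\tfrac12L\le\Gamma(K,L)\le\sqrt{10KL}+\tfrac52L, \tag{5}$$

$\Gamma(0,L)=L/q_0$, and $\Gamma(K,L)/\sqrt{10KL}\to1$ as $K/L\to\infty$.

*Proof:* First, $A(\theta)\ge1/\lambda=\frac12+\frac12\coth(\theta/2)\ge\frac12+1/\theta$.

For the upper bound, put $u=q/(1-q)$ and $I=I(q)$. The middle inequality in (3) yields

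$$I\le2u-\tfrac23\ln(1+u).$$

The right-hand side increases with $u$, and it is less than $1$ at $u=2/3$ because $\ln(5/3)>1/2$. Since $I>1$, we get $u>2/3$ and then $I\le2u-1/3$. Therefore

$$A(\theta)=I+\frac Iu\le\frac1\lambda+\frac6{3+\lambda}\le\frac1\lambda+2-\frac\lambda2 .$$

Comparing coefficients gives

$$\theta=\sum_{k\ge1}\frac{\lambda^k}k\le\frac23\sum_{k\ge1}\big(1-(-\tfrac12)^k\big)\lambda^k=\frac{2\lambda}{(1-\lambda)(2+\lambda)},$$

that is, $1/\lambda\le1/\theta+1/2+\lambda/2$. So $A(\theta)\le1/\theta+5/2$.

With $a(\theta)=A(\theta)-1/\theta\in[1/2,5/2]$ we can write

$$\Gamma(K,L)=\inf_{\theta>0}\big(a(\theta)\theta K+L/\theta+a(\theta)L\big).$$

This proves (5). An infimum of linear functions with positive coefficients is concave, homogeneous, nondecreasing and upper semicontinuous. The last two properties give continuity at $K=0$. Since $I$ is convex and $I(0)=0$, the quantity $A=I(q)/q$ increases with $q$, so $\inf A=1/q_0$.

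Finally, let $\theta\to0$. Then $q\to1$ and $I(q)\sim2/(1-q)$, so $A(\theta)-1/\lambda=I/u\to2$ and $a(\theta)\to5/2$. For $K>0$ the infimum is attained, and a minimizer satisfies $\theta K/2\le\Gamma(K,L)$. By (5) it tends to $0$ as $K/L\to\infty$. At the minimizer $\Gamma(K,L)\ge2\sqrt{a(\theta)KL}$, which proves the last claim. □

For $K,L>0$, we say that the smallest minimizer in (4) is *tuned to* $(K,L)$. Since $\theta A(\theta)\ge1$, it satisfies

$$A(\theta)(\theta K'+L)\le K'+\Gamma(K,L)\qquad\text{for all }0\le K'\le K. \tag{6}$$

The following inequality underlies all our upper bounds.

*Proposition 2:* Fix $\theta>0$, $\tau>0$ and $0\le t<n$. For every on-line algorithm,

$$\mathbb E\exp\left(\Big[\lambda\sum_{s=0}^{n-1}\rho_s-\theta nM_n\Big]+(n-t)\Big[(1-e^{-\tau})R(H_t)-\tau\rho_t\Big]\right)\le1 .$$

The first bracket is large when the on-line loss understates the validation losses. The second is large when the validation loss of $H_t$ understates its risk. Both involve the same examples, and $\rho_s$ depends on the future, yet the two exponents can be added as though they were independent.

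*Proof:* Put $\eta=1-e^{-\tau}$ and define the following functions of $z$:

$$b_i=\exp\Big(\lambda\sum_{s<i}\frac{\ell_s}{n-s}\Big),\qquad f_i=b_i(1-\lambda\ell_{i-1}),\qquad g_i=\begin{cases}f_i,&i\le t,\\ f_i(1-\eta\ell_t),&i>t.\end{cases}$$

Here $b_0=1$. For $1\le i\le n$, the function $g_i$ is positive and determined by $Z_1,\dots,Z_{i-1}$. With $y=\lambda\ell_{i-1}/(n-i+1)$ we have

$$f_i+(n-i)b_i=(n-i+1)\,b_{i-1}\,e^y(1-y)\le(n-i+1)\,b_{i-1}.$$

Telescoping gives $\sum_{i\le t}f_i\le n-(n-t)b_t$ and $\sum_{i>t}f_i\le(n-t)b_t$. As $b_t\ge1$, it follows that at every point $z$

$$\sum_{i=1}^ng_i\le n-(n-t)\,b_t\,\eta\ell_t\le n-(n-t)\eta\ell_t .$$

Let $\mu_i=\int g_i\,dP$. Integrating over $z$ with the sample held fixed, we obtain

$$\sum_{i=1}^n(1-\mu_i)\ge(n-t)\eta R(H_t). \tag{7}$$

Given $Z_1,\dots,Z_{i-1}$, the variable $g_i(Z_i)e^{1-\mu_i}$ has mean $\mu_ie^{1-\mu_i}\le1$. Hence

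$$\mathbb E\prod_{i=1}^ng_i(Z_i)e^{1-\mu_i}\le1. \tag{8}$$

By convexity, $1-\lambda v\ge e^{-\theta v}$ and $1-\eta v\ge e^{-\tau v}$ for $v\in[0,1]$. Exchanging the order of summation gives $\sum_i\ln b_i(Z_i)=\lambda\sum_s\rho_s$. Consequently

$$\sum_{i=1}^n\ln g_i(Z_i)\ge\lambda\sum_s\rho_s-\theta nM_n-(n-t)\tau\rho_t .$$

Inserting this and (7) into (8) completes the proof. □

## III. Selecting a Hypothesis With the Optimal Bound

We shall average the exponents of Proposition 2 over $t$, with weights chosen to cancel the validation losses. The weights come from a nondecreasing *profile* $p:(0,1]\to[0,q]$, defined by

$$p(s)=0\quad\text{if }s\le h(q),\qquad s\,h(p(s))=h(q)\quad\text{if }s>h(q). \tag{9}$$

Here $s$ stands for the fraction of the sample that remains for validation. The same profile will describe the hard instance in Section IV.

*Lemma 3:* Let $\psi(y)=y(1-e^{-\lambda/y})$ and $\psi(0)=0$. For all $n$ and $\theta$ there is a probability vector $(\pi_0,\dots,\pi_{n-1})$ such that

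$$\sum_t\psi\big((n-t)\pi_t\big)\ge\frac n{A(\theta)} .$$

*Proof:* Put $y(s)=\lambda/\ln(1/p(s))$, with $y(s)=0$ where $p(s)=0$. Then $\psi(y(s))=y(s)(1-p(s))$. Substitute $s=h(q)/h(p)$, and use $h'(p)=\ln p$ and $(p/h(p))'=(1-p)/h(p)^2$. This gives

$$\int_0^1\frac{y(s)}s\,ds=\lambda I(q)=1,\qquad\int_0^1\psi(y(s))\,ds=\lambda h(q)\int_0^q\frac{1-p}{h(p)^2}\,dp=\lambda q .$$

Let $\Delta_t=\big(\frac{n-t-1}n,\frac{n-t}n\big]$ and $\pi_t=\int_{\Delta_t}y(s)s^{-1}ds$. These numbers sum to one, and $(n-t)\pi_t\ge n\int_{\Delta_t}y(s)\,ds$. The function $\psi$ is increasing and concave, so Jensen's inequality gives $\psi((n-t)\pi_t)\ge n\int_{\Delta_t}\psi(y(s))\,ds$. Now sum over $t$. □

The basic rule has parameters $\theta,L>0$ and considers only indices with $\pi_t>0$. For these, set $\tau_t=\lambda/((n-t)\pi_t)$ and

$$E_t(r)=\exp\Big(\lambda\sum_{s=0}^{n-1}\rho_s-\theta nM_n+(n-t)\big[(1-e^{-\tau_t})r-\tau_t\rho_t\big]\Big).$$

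The rule computes

$$U=\frac{A(\theta)(\theta nM_n+L)}n,\qquad w_t=\frac{\pi_tE_t(U)}{\sum_s\pi_sE_s(U)}, \tag{10}$$

and returns $H_T$, where $T=t$ with probability $w_t$.

*Proposition 4:* For every on-line algorithm, $\mathbb P(R(H_T)>U)\le e^{-L}$. In particular, (1) holds for $\hat H=H_T$ when $\theta$ is tuned to $(K,L)$.

*Proof:* Since $\pi_t(n-t)\tau_t=\lambda$ and all $\rho_s$ are nonnegative, Jensen's inequality and Lemma 3 give

$$\ln\sum_t\pi_tE_t(U)\ge\sum_t\pi_t\ln E_t(U)\ge-\theta nM_n+U\sum_t\psi\big((n-t)\pi_t\big)\ge L .$$

Thus $w_t\le e^{-L}\pi_tE_t(U)$ on every sample. Each $E_t$ is increasing, so

$$\mathbb P(R(H_T)>U)=\mathbb E\sum_tw_t\mathbf 1\{R(H_t)>U\}\le e^{-L}\sum_t\pi_t\,\mathbb E\big[E_t(R(H_t))\big]\le e^{-L} \tag{11}$$

by Proposition 2. The last claim follows from (6). □

There is a quick way to make this rule deterministic. The index of largest weight has $w_t\ge1/n$, so by (11) it fails with probability at most $ne^{-L}$. Take $L=\ln(n^3/\delta)$, run this rule on each suffix with each budget $1,\dots,n$, and keep the output with the smallest $U$. With probability at least $1-\delta$, its risk is at most

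$$\min_{0\le t<n}\left(M_{t,n}+\frac{\sqrt{10\,((n-t)M_{t,n}+1)L}+5L/2}{n-t}\right).$$

This is already smaller than the bound of [7, Theorem 4] on every sample. Removing $\ln n$ takes more care.

*Lemma 5:* For all $n$, $\theta>0$ and $L\ge1$, there is a deterministic rule that returns a member $H$ of the ensemble and a number $V\in[0,1]$ such that $\mathbb P(R(H)>V)\le3e^{-L}$ and, on every sample,

$$nV\le A(\theta)(\theta nM_n+L)+2L+15+4\sqrt{nV}. \tag{12}$$

*Proof:* For $n\le15$ return $(H_0,1)$. Otherwise, identify the example space with a Borel subset of $[0,1]$. Let $N_j$ be the number of distinct rearrangements of the last $j$ examples, so that $N_j\le N_{j+1}\le(j+1)N_j$. Let $m$ be the largest $j\le n$ with $N_j<n^2$. Call the first $n'=\max\{n-m-1,0\}$ trials the *head* and the last $m$ trials the *tail*. Let $K'$ and $K''$ be their cumulative on-line losses.

*A candidate from the head.* Suppose $n'\ge1$. Then $N_m\ge n^2/(m+1)\ge n$. The event $\{m=j\}$ depends only on $Z_{n-j}$ and the multiset of the last $j$ examples. Conditionally on these, the head is i.i.d. with law $P$. Moreover, the lexicographic rank $S$ of the tail among its rearrangements is uniform on $\{1,\dots,N_m\}$ and independent of the head.

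Compute (10) on the head, obtaining $U'$ and weights $w_t$. We have $\sum_t\lfloor2N_mw_t\rfloor\ge2N_m-n'\ge N_m$. Let $T$ be the first index at which the partial sums of $\lfloor2N_mw_t\rfloor$ reach $S$. Given the head, $T=t$ has probability at most $2w_t$. By (11), the probability that this candidate exists and $R(H_T)>U'$ is at most $2e^{-L}$.

*A candidate from the tail.* Suppose $m\ge4\sqrt n$, so that $m\ge16$. Then some value $z_0$ occupies at least $m-3$ places of the tail. Otherwise the distinct values could be split into two groups occupying at least four places each: take one value of multiplicity at least four or, if there is none, collect values until they occupy four to six places. That would give $N_m\ge\binom m4\ge(m/4)^4\ge n^2$, a contradiction.

Among the hypotheses used on tail trials with example $z_0$, let $H''$ have the least loss on $z_0$. With $\nu=1-P(\{z_0\})$, we get

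$$mR(H'')\le K''+3+m\nu .$$

The value $z_0$ is one of the last four examples. Condition on these four, and fix one of them as a possible $z_0$. Put $y=2L+7$. If it is $z_0$ and $(m-4)\nu\ge y$, then at most three of the preceding $\lceil y/\nu\rceil$ examples differ from it. By the Chernoff bound, this has probability at most $2^3(1-\nu/2)^{y/\nu}\le8e^{-y/2}$. The four cases together have probability at most $32e^{-y/2}\le e^{-L}$. Outside this event,

$$R(H'')\le U'':=(K''+2L+14)/m .$$

*The output.* Among $(H_0,1)$ and those of $(H_T,U')$, $(H'',U'')$ that exist, return the pair $(H,V)$ with the smallest second entry. It fails with probability at most $3e^{-L}$. We always have $n'V\le A(\theta)(\theta K'+L)$. Also $(n-n')V\le mV+1$, which is at most $K''+2L+15$ if $m\ge4\sqrt n$, and at most $4\sqrt{nV}+1$ otherwise. Adding the two bounds and using $\theta A(\theta)\ge1$ gives (12). □

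We can now state the main upper bound.

*Theorem 6:* For every $0<\varepsilon<1$ there is a constant $C_\varepsilon$ with the following property. Given $n\ge1$ and $0<\delta\le1$, put

$$L_t=\ln\frac1\delta+2\ln\log_2\frac{4n}{n-t}+C_\varepsilon .$$

There is a deterministic rule selecting $\hat H$ from the ensemble such that, for every on-line algorithm and every $P$, with probability at least $1-\delta$,

$$R(\hat H)\le\min_{0\le t<n}\left(M_{t,n}+(1+\varepsilon)\,\Gamma\Big(M_{t,n},\frac{L_t}{n-t}\Big)+\frac{2L_t}{n-t}\right). \tag{13}$$

A randomized rule satisfies (13) without the term $2L_t/(n-t)$.

Taking $t=0$ and using (5) gives (2), after enlarging $C_\varepsilon$. For fixed $\delta$ and bounded cumulative loss, the rate is $O(1/n)$, against $O((\ln^2n)/n)$ in [7]. The iterated logarithm is bounded on suffixes that cover a fixed fraction of the run. It cannot simply be deleted for shorter ones. For a constant learner with Bernoulli$(1/2)$ losses, the law of the iterated logarithm would then make (13) fail with probability tending to one.

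*Proof [Theorem 6]:* A *call* is an application of Lemma 5 to a block $B$ of consecutive trials, with a value of $\theta$ that may depend on the trials before $B$. Conditioning on those trials shows that a call fails with probability at most $3e^{-L}$. The rule makes the calls listed below. Among their outputs and $(H_0,1)$, it keeps the pair $(\hat H,U)$ with the smallest second entry.

Let $K_B$ be the cumulative on-line loss on $B$, and put $y=|B|U$. Every call on $B$ gives

$$y\le A(\theta)(\theta K_B+L)+2L+15+4\sqrt y, \tag{14}$$

because the nonnegative solutions of this inequality form an interval containing $0$. For $\theta=1$, the bounds $A(1)\le7/2$ and $4\sqrt y\le y/2+8$ turn (14) into

$$|B|U\le57(K_B+L). \tag{15}$$

*The calls.* Fix $\gamma\in(0,1)$, to be chosen in terms of $\varepsilon$. Let $d$ be the least integer with $2^{-d}\le\gamma^2$, and let $N=\lceil57\cdot2^{d+1}/\gamma\rceil$. We require $C_\varepsilon\ge2^{d+1}$. Number the trials backwards, so that the suffix of length $k$ is the integer interval $(0,k]$.

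For each $k$ with $2^d\le k\le n$, put $j=\lfloor\log_2k\rfloor$, $v=j-d$, and

$$k_i=2^i\big(\lfloor k/2^i\rfloor-1\big),\qquad0\le i\le v .$$

Then $2^i\le k-k_i<2^{i+1}$. The suffix splits into three parts:

- the single trial $(k_0,k]$;
- the blocks $B_i=(k_{i+1},k_i]$ for $i<v$, of length $2^i$ or $2^{i+1}$;
- the main block $B_v=(0,k_v]$.

The *pilot* $D_i=(k_i,k_i+2^i]$ lies inside the suffix and precedes $B_i$ in time. Let $G_i=K_{D_i}$, and set

$$\Lambda=\ln\frac1\delta+2\ln\big(\lfloor\log_2n\rfloor-j+1\big)+C_\varepsilon,\qquad\Lambda_i=\Lambda+v-i .$$

The calls of level $i$ all use $L=\Lambda_i$. They are:

1. one call on $D_i$ with $\theta=1$;
2. if $i<v$, one call on $B_i$ with $\theta_i=\sqrt{\Lambda_i/(G_i+\Lambda_i)}$;
3. if $i=v$, one call on $B_v$ with $\theta$ tuned to $(g,\Lambda)$ for each guess $g=a\gamma(G_v+\Lambda)$, $a=1,\dots,N$.

These calls depend on $k$ only through $j$ and $\lfloor k/2^i\rfloor$, and each is made only once. For given $j$, the number $\lfloor k/2^i\rfloor$ takes at most $2^{d+v-i}$ values. Hence

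$$\mathbb P(R(\hat H)>U)\le3(N+1)2^de^{-C_\varepsilon}\,\delta\sum_{a\ge1}a^{-2}\sum_{b\ge0}(2/e)^b\le\delta$$

when $C_\varepsilon$ is large enough.

It remains to bound $U$ on an arbitrary sample. Fix $k=n-t$, and write $x=kU$ and $K=kM_{t,n}$. If $k<2^d$, then $x\le L_t/2\le\Gamma(K,L_t)$ and we are done. We may thus assume $k\ge2^d$, and also $K<x$. Call $|B|U-K_B$ the *deficit* of $B$. Deficits are additive, and that of the whole suffix is $x-K$.

*The short blocks.* Say that $i<v$ is *heavy* if $G_i\ge2^{i+2}U$. If $i$ is the largest heavy index, then $(k_{i+1},k]$ contains $D_i$ and has length less than $2^{i+2}$, so its deficit is at most zero. If no index is heavy, we use instead that $(k_0,k]$ has deficit at most one. In both cases, the rest of $(k_v,k]$ consists of blocks $B_i$ with $i$ not heavy.

For such a block put $y=|B_i|U$. We claim that its deficit is at most $c\sqrt{y\Lambda_i}$. This is clear if $y\le K_{B_i}$ or $y\le\Lambda_i$. Otherwise, (15) for $D_i$ and the inequality $G_i<4y$ give

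$$y/114\le G_i+\Lambda_i\le5y .$$

By (14) and Lemma 1, the deficit is then at most

$$\tfrac52\theta_iy+\Lambda_i/\theta_i+\tfrac92\Lambda_i+15+4\sqrt y\le c\sqrt{y\Lambda_i},$$

as claimed. Now $y\le2\gamma^22^{-(v-i)}x$ and $\Lambda_i\le(1+v-i)\Lambda$. Summing over $i$, the deficit of $(k_v,k]$ is at most $1+c\gamma\sqrt{x\Lambda}$.

*The main block.* By (15) for $D_v$,

$$K<x\le2^{d+1}\,2^vU\le N\gamma(G_v+\Lambda).$$

Since $G_v\le K$, some guess satisfies $K\le g\le K+\gamma(K+\Lambda)$. By (6) and (14), the deficit of $B_v$ is at most $\Gamma(g,\Lambda)+2\Lambda+15+4\sqrt x$.

Put $\omega(\gamma)=\Gamma(\gamma,1)-\Gamma(0,1)$. Monotonicity, homogeneity and concavity give

$$\Gamma(g,\Lambda)\le(1+\gamma)\,\Gamma(K+\gamma\Lambda,\Lambda)\le(1+\gamma)\big(\Gamma(K,\Lambda)+\omega(\gamma)\Lambda\big).$$

*Conclusion.* Adding the deficits and using $\Lambda\ge\gamma^{-2}$, we obtain

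$$x\le K+(1+\gamma)\big(\Gamma(K,\Lambda)+\omega(\gamma)\Lambda\big)+2\Lambda+c\gamma\big(\sqrt{x\Lambda}+\Lambda\big).$$

The upper bound in (5) now implies $x\le c(K+\Lambda)$. The lower bound in (5) then gives $\sqrt{x\Lambda}+\Lambda\le c\,\Gamma(K,\Lambda)$. Thus

$$x\le K+\big(1+c\gamma+c\,\omega(\gamma)\big)\Gamma(K,\Lambda)+2\Lambda .$$

By Lemma 1, $\omega(\gamma)\to0$ as $\gamma\to0$, so we can choose $\gamma$ with $c\gamma+c\,\omega(\gamma)\le\varepsilon$. Since $\Lambda\le L_t$, dividing by $k$ proves (13).

For the randomized rule, make the calls with Proposition 4 instead of Lemma 5. Then (14) holds without the term $2L$, and the term $2\Lambda$ disappears. □

## IV. A Matching Lower Bound

We now show that $\Gamma$ cannot be improved. A selection rule may here be randomized, inspect the whole sample, and know the algorithm, $K$ and $\delta$. It is only required to return a member of the ensemble.

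*Theorem 7:* For every $0<\varepsilon<1$ there is a constant $C_\varepsilon$ with the following property. Let $K\ge0$ be an integer, $L=\ln(1/\delta)\ge C_\varepsilon$, and $n\ge C_\varepsilon(K+L)$. There is a deterministic on-line algorithm for binary classification with the zero-one loss such that, for every selection rule, some distribution $P$ gives

$$\mathbb P\big(nM_n\le K,\ nR(\hat H)\ge K+(1-\varepsilon)\Gamma(K,L)\big)>\delta .$$

The statement is uniform in $K/L$ and includes bounded cumulative loss. By Lemma 1, any universally valid bound of the form $M_n+\alpha\sqrt{M_nL/n}+\beta L/n$ must have $\alpha\ge\sqrt{10}$ and $\beta\ge1/q_0\approx2.378$.

In the construction, later hypotheses look better than earlier ones but have fewer examples left to confirm it. The profile (9) makes them all about equally hard to certify.

*Proof:* We use an integer $J$ that is large in terms of $\varepsilon$. The constant $C_\varepsilon$ is then taken large in terms of $\varepsilon$ and $J$.

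*Parameters.* For $q\in[q_0,1)$, let $\lambda=1/I(q)\in(0,1]$, let $p$ be the profile (9), and put

$$\xi=h(q),\qquad\bar p=\int_0^1p(s)\,ds=q-\frac\xi\lambda,\qquad\zeta=\xi+\bar p\,h(1-\lambda).$$

The formula for $\bar p$ follows by integration by parts. The profile is pointwise nondecreasing in $q$, so $\bar p\ge c_0$, where $c_0\in(0,1)$ is the value of $\bar p$ at $q_0$.

The ratio $(1-\lambda)\bar p/\zeta$ is continuous in $q$, vanishes at $q_0$, and tends to infinity as $q\to1$. So, with $L'=(1-\varepsilon/2)L$, we can fix $q$ and $x>0$ such that

$$K=x(1-\lambda)\bar p,\qquad L'=x\zeta .$$

If $K>0$, the identity $h(1-\lambda)=\lambda-(1-\lambda)\theta$ gives

$$\theta K+L'=x(\xi+\lambda\bar p)=x/A(\theta).$$

If $K=0$, then $q=\zeta=q_0$ and $x=L'/q_0$. In both cases,

$$x-K\ge\Gamma(K,L')\ge(1-\varepsilon/2)\,\Gamma(K,L). \tag{16}$$

By (3), we also have $K+L'\ge x\bar p\,(1-\lambda+\lambda^2/2)\ge c_0x/2$.

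Put $p_j=p(j/J)$ for $1\le j\le J$, and let $\bar p_J$ be the mean of these numbers. For all $s$ we have $s\,h(p(s))\le\xi$, and hence $1-p(s)\le\sqrt{2\xi/s}$ by (3). Since $p$ is nondecreasing,

$$0\le\bar p_J-\bar p\le\int_0^{1/J}(1-p(s))\,ds\le\sqrt{8\xi/J}.$$

Let $x'=x\bar p/\bar p_J\le x$. As $\sqrt\xi\le1-q\le1-K/x$, we get $x-x'\le c_0^{-1}\sqrt{8/J}\,(x-K)$. For large $J$, (16) therefore gives

$$x'\ge K+(1-\varepsilon)\Gamma(K,L).$$

Set $m=\lfloor n/J\rfloor$ and $r=x'/(Jm)$. Then $nr\ge x'$ and $r\le4/(c_0C_\varepsilon)\le1/2$. It suffices to make the event

$$\mathcal B=\{nM_n\le K,\ R(\hat H)\ge r\}$$

have probability greater than $\delta$.

*The learning problem.* An instance is a binary sequence with one coordinate named $0$ and further coordinates $(j,a)$, for $1\le j\le J$ and $a\ge1$. The label is always $0$. Each hypothesis predicts with one coordinate.

Let $t_j=n-jm$, and let block $j$ consist of trials $t_j+1,\dots,t_j+m$. On the first $t_J<J$ trials, the algorithm uses coordinate $0$. On block $j$ it uses $(j,a_j)$, where $a_j$ is the least $a$ such that $(j,a)$ vanished on the first $t_j$ examples. If there is no such $a$, which will be a null event, it takes $a_j=1$.

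Under $P$ the coordinates are independent, and coordinate $0$ has mean $r$. Each coordinate $(j,a)$ is either *good*, with mean $rp_j$, or *bad*, with mean $r$. We draw these types independently, with prior odds

$$\text{bad}:\text{good}=(1-rp_j)^{t_j}:(1-r)^{t_j}.$$

It is enough to show that $\mathbb P(\mathcal B)>\delta$ on average over this prior.

Let $W$ be the array whose $j$th row lists the values of $(j,a_j)$ on the last $jm$ examples. Call the entries of row $j$ that fall in block $j$ *diagonal*. They are the on-line losses on that block. Let $F$ be the set of arrays with at most $K$ diagonal ones.

Each assignment of types to the $J$ rows defines a product Bernoulli law on arrays. Let $P_j$ be the law for which only row $j$ is bad, and let $P_*$ be the uniform mixture of all $2^J$ laws.

The likelihood ratio of $t_j$ initial zeros cancels the prior odds exactly. So, given the first $t_j$ values of all the coordinates $(j,\cdot)$, the type of $(j,a_j)$ is uniform. The families with different $j$ are independent, and thus $W$ has law $P_*$.

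Given the entire sample, the types are independent, and the posterior of each depends only on its own coordinate. By the same cancellation, the posterior probability that only row $j$ is bad equals $2^{-J}P_j(W)/P_*(W)$. Hence every member of the ensemble has risk $r$ with posterior probability at least $2^{-J}\min_jP_j(W)/P_*(W)$.

Independently of $W$, the first $t_J$ trials are free of mistakes with probability at least $2^{-J}$. Therefore, for every selection rule,

$$\mathbb P(\mathcal B)\ge4^{-J}\sum_{w\in F}\min_jP_j(w). \tag{17}$$

*Change of measure.* Let $Q$ be the product law under which the entries of row $j$ have mean $(1-\lambda)rp_j$ on the diagonal and mean $rp_j$ elsewhere. The expected number of diagonal ones is $x'(1-\lambda)\bar p_J=K$. If a sum of independent Bernoulli variables has an integer mean, that mean is also a median [13]. So $Q(F)\ge1/2$.

Consider an entry with mean $v\le r$ under $P_j$ and mean $u=av$ under $Q$, where $0\le a\le1$. We use (3), $\ln y\le y-1$, and $a\ln^2a\le(1-a)^2$. Under $Q$, the contribution of this entry to $\ln(Q/P_j)$ has mean at most

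$$v\,h(a)+\frac{(v-u)^2}{1-v}\le(1+4r)\,v\,h(a).$$

Its variance is zero if $u=0$, and is otherwise at most

$$2u\ln^2a+2u\Big(\frac{v-u}{1-v}\Big)^2\le4v(1-a)^2\le8v\,h(a).$$

Let $S_j$ be the sum of $v\,h(a)$ over all entries. The identity $h((1-\lambda)p)=h(p)+p\,h(1-\lambda)-\lambda p\ln p$ gives

$$\begin{aligned}S_j&=mr\Big(\sum_{i\ne j}p_i\,h(1-\lambda)+(j-1)h(p_j)+h\big((1-\lambda)p_j\big)\Big)\\&=x'\Big(\bar p_J\,h(1-\lambda)+\frac jJ\,h(p_j)-\frac\lambda J\,p_j\ln p_j\Big).\end{aligned}$$

The first two terms contribute at most $x\zeta=L'$. For the third, note that

$$-p_j\ln p_j\le1-p_j\le\sqrt{2\xi J},\qquad\lambda\sqrt{2\xi}\le\lambda^2/2+\xi\le\zeta/c_0 .$$

Thus $S_j\le L'\big(1+1/(c_0\sqrt J)\big)\le(1-\varepsilon/3)L$ for large $J$.

For large $C_\varepsilon$, the variable $\ln(Q/P_j)$ therefore has mean at most $(1-\varepsilon/4)L$ and variance at most $8L$ under $Q$. By Chebyshev's inequality and a union bound,

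$$\max_j\ln\frac{Q(W)}{P_j(W)}\le(1-\varepsilon/4)L+\sqrt{32JL}$$

with $Q$-probability at least $3/4$. The intersection of this event with $F$ has $Q$-probability at least $1/4$. So (17) yields

$$\mathbb P(\mathcal B)\ge4^{-J-1}\exp\Big(-(1-\varepsilon/4)L-\sqrt{32JL}\Big).$$

This exceeds $e^{-L}$ for all $L\ge C_\varepsilon$, provided $C_\varepsilon$ is large enough. □

## V. Discussion and Open Problems

Proposition 4 and Theorem 7 identify $\Gamma$ as the optimal deviation term among bounds on $nR(\hat H)$ that depend only on the cumulative loss and the confidence. The identification is exact up to a factor that tends to one as $\delta\to0$, uniformly in the loss. Theorem 6 shows that this performance does not require knowing the loss in advance, and that the constant $\sqrt{10}$ does not require randomization.

Three questions remain. First, the deterministic bound (13) carries the extra term $2L_t/(n-t)$. It is negligible when the cumulative loss is much larger than $L_t$, but we do not know whether deterministic rules attain $\Gamma$ in every regime. Second, Theorem 7 assumes a small per-trial loss. When $M_n$ is of constant order, we expect $M_n(1-M_n)$ to replace $M_n$ under the square root, as it does for the average risk [15], but we have not proved this. Third, the algorithm in the lower bound changes its hypothesis even when it has made no mistake, so smaller constants may be possible for conservative learners.
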